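\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Id}{Id}

\begin{document}

\title[Optimal forward-reverse simulation of Markov bridges]
{Forward-reverse simulation of Markov bridges: the optimal rate of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

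\begin{abstract}
We determine how accurately transition densities and bridge expectations of a
Markov chain can be computed by forward and reverse simulation. For a bridge of
$n$ steps in $\R^d$ whose one-step densities have H\"older smoothness $s$, the
minimax root-mean-square error after $M$ simulator calls has exact order
$M^{-\min(\gamma,1/2)}$. Here $\gamma=1-\frac{d}{d+4s}(\frac{d}{d+2s})^{n-2}$,
except that $\gamma=\frac{6s}{d+6s}$ for $n=3$. Smoothness therefore
accumulates along the bridge, and root-$M$ accuracy is possible up to a
dimension of about $2ns/\log 2$. The lower bound holds for all adaptive
algorithms. For the forward-reverse EM algorithm with twice differentiable
densities and ten steps between observations, the known root-$M$ range $d\le4$
becomes $d\le55$, and no simulation algorithm reaches $d=56$.
\end{abstract}

\maketitle

\section{Introduction}

The forward-reverse method was introduced by Milstein, Schoenmakers and
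Spokoiny \cite{MSS1} to estimate the transition density of a diffusion. One
sample of trajectories starts at the initial point, a second, weighted sample
starts at the terminal point, and a kernel matches the two at an intermediate
time. Since every forward trajectory is compared with every reverse one, the
Monte Carlo rate can be reached even though the target is a density.

The method has been extended to Markov chains \cite{MSS2}, conditional
diffusions \cite{BS}, reaction networks \cite{BMTV} and Schr\"odinger bridges
\cite{BeS}. Bayer, Mai and Schoenmakers \cite{BMS} use it for the expectation
step of their forward-reverse EM (FREM) algorithm. For a chain $X$ in $\R^d$,
the task there is to compute
\begin{equation}\label{task}
p_{0,n}(x,y)\qquad\text{and}\qquad
\E[g(X_0,\dots,X_n)\mid X_0=x,\ X_n=y],
\end{equation}
where $p_{0,n}$ is the $n$-step density. If the one-step densities have two
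derivatives with Gaussian bounds, the error given in \cite{BMS} for $M$
trajectories is $O(M^{-1/2})$ for $d\le4$ and $O(M^{-4/(d+4)})$ for $d>4$.
Kernels of higher order move this threshold, but need more derivatives
\cite{MSS1,BS}. None of these rates depends on $n$. They leave open how far
reverse simulation can overcome the curse of dimensionality for a chain of
given regularity.

In this paper we answer that question. An algorithm may simulate $M$ single
steps, forward or in reverse, from starting points of its choice, and each
choice may depend on everything seen before. For one-step densities of
smoothness $s>0$, we prove that the smallest worst-case error in \eqref{task}
has exact order $M^{-\gamma_*}$, where
\begin{equation}\label{gamma}
\gamma_*=\min\Bigl(\gamma,\frac12\Bigr),\qquad
\gamma=\begin{cases}
1-\dfrac{d}{d+4s}\Bigl(\dfrac{d}{d+2s}\Bigr)^{n-2},& n=2\text{ or }n\ge4,\\[3mm]
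\dfrac{6s}{d+6s},& n=3.
\end{cases}
\end{equation}
The critical dimension thus grows like $2ns/\log2$, although $p_{0,n}$ need
not be smoother than a one-step density. The reverse chain is essential for
this. With forward steps alone, the best rate for the density is
$M^{-s/(d+2s)}$ for every $n$.

The proof has three parts. First, we let the two samples meet at every
intermediate time and perturb the forward trajectories by small signed
displacements. The bias becomes a product of $n$ small factors, which gives
the exponent $2ns/(d+2ns)$. Second, we show that this natural exponent can be
beaten as soon as $n\ge4$. We expand the bias over spatial scales and estimate
each term from shorter bridges between random anchor points. The shorter
bridges may overlap in time, and they are reconciled by least squares. Third,
for the lower bound we hide the answer in the relative phase of $x$ and $y$ in
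a chain with many unknown phases. An integration by parts, along a vector
field that is built while the algorithm runs, bounds the information about
this phase by the variance of a martingale.

For $n=2$ the density in \eqref{task} is the integral of a product of two
unknown functions, and \eqref{gamma} is the classical exponent $4s/(d+4s)$ for
quadratic functionals \cite{BR,BM}; see \cite{KKPW} for two samples. To our
knowledge the rates for all $n\ge3$ are new. Several of our tools have known
origins. The product form of the bias extends the small bias property of
twicing kernels \cite{NHR} and is in the spirit of higher order influence
functions \cite{RLTV}. The division of the budget among scales follows
multilevel and multi-index Monte Carlo \cite{Gi,HNT}, and the anchors form a
stochastic mesh as in \cite{BG}. The lower bound was suggested by the
information-percolation bounds for synchronization on a fixed graph
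\cite{AB,PW}, and its integration by parts resembles the one behind the van
Trees inequality \cite{GL}. In our problem the graph is chosen adaptively, so
a different argument is needed. Optimality results in other computational
models concern random walks on finite graphs \cite{BJTWY}, Schr\"odinger
potentials estimated from independent samples \cite{BeS}, and diffusions whose
coefficients can be evaluated \cite{BJL}.

The paper is arranged as follows. Section~\ref{sec2} recalls the reverse chain
and states the main theorem. Section~\ref{sec3} treats the estimator with all
meeting times. The anchored algorithm is constructed in Section~\ref{sec4},
and its rate is derived in Section~\ref{sec5}. Section~\ref{sec6} proves the
lower bound. Section~\ref{sec7} returns to the FREM algorithm and discusses
the limits of the result.

\section{Recap of forward and reverse simulation}\label{sec2}

Fix $d\ge1$, $n\ge2$, $s>0$ and $x,y\in\R^d$. For $1\le j\le n$ let
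$p_j(a,\cdot)$ be the density of $X_j$ given $X_{j-1}=a$. Following
\cite{MSS2,BMS}, a reverse chain is specified by a factorization
\[
p_j(a,b)=q_j(b,a)\psi_j(b,a),
\]
in which $q_j(b,\cdot)$ is a probability density and $\psi_j\ge0$. A
\emph{forward call} at $(j,a)$ returns a fresh sample from $p_j(a,\cdot)$. A
\emph{reverse call} at $(j,b)$ returns a fresh sample $A$ from $q_j(b,\cdot)$
together with its weight $\psi_j(b,A)$, so that
\[
\E[\psi_j(b,A)f(A)]=\int f(a)p_j(a,b)\,da .
\]
An \emph{algorithm} is a randomized procedure that makes such calls one after
another and then outputs a number. It has no other access to $p_j$, $q_j$ or
$\psi_j$.

\subsection{Model setting}
Put $\underline s=\lceil s\rceil-1$. For a function $f$ on $\R^{2d}$, let
$|f|_s(a,b)$ be its H\"older norm on the unit ball around $(a,b)$. This is the
sum of the suprema of the derivatives of order at most $\underline s$ and of
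the $(s-\underline s)$-H\"older constants of those of order $\underline s$.
Fix $C_1,C_2,c_0>0$, and let $\cP$ be the class of all
$(p_j,q_j,\psi_j)_{j\le n}$ satisfying the following.

\begin{assumption}\label{ass}
We have $p_{0,n}(x,y)\ge c_0$ and, for all $j,a,b$,
\[
|p_j|_s(a,b)+p_j(a,b)\psi_j(b,a)\le C_1\exp(-C_2|a-b|^2).
\]
\end{assumption}

With the standard weight $\psi_j(b,a)=\int p_j(z,b)\,dz$, the displayed bound
for $s=2$ follows from \cite[Assumption 5.2]{BMS}. We call $\cP$
\emph{nondegenerate} if there is a centred Gaussian density $\varphi$ such
that the random walk $p_j(a,b)=\varphi(b-a)$, $\psi_j=1$, satisfies
Assumption~\ref{ass} with $C_1/2$ and $2c_0$ in place of $C_1$ and $c_0$. This
holds if $C_1$ is large and $c_0$ is small.

A function $g(z_0,\dots,z_n)$ is \emph{admissible} if it is a finite sum of
products $\prod_{j=1}^n g_j(z_{j-1},z_j)$ with $|g_j|_s$ polynomially bounded.
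This covers the additive functionals that occur in the EM algorithm. With
$z_0=x$ and $z_n=y$, set
\[
I(g)=\int g(z_0,\dots,z_n)\prod_{j=1}^n p_j(z_{j-1},z_j)\,dz_1\cdots dz_{n-1},
\qquad H(g)=\frac{I(g)}{I(1)} .
\]
The quantities in \eqref{task} are $I(1)$ and $H(g)$. If $F$ is one of them,
its minimax error is
\[
\mathcal R_M(F)=\inf_{\widehat F}\ \sup_{\cP}\
\bigl(\E|\widehat F-F|^2\bigr)^{1/2},
\]
where $\widehat F$ ranges over the outputs of algorithms with at most $M$
calls.

\begin{theorem}\label{main}
Let $F=I(1)$, or let $F=H(g)$ with $g$ admissible. Define $\gamma_*$ by
\eqref{gamma}. There are $c,C>0$ such that the following hold for all large
$M$.
\begin{enumerate}
\item $\mathcal R_M(F)\le CM^{-\gamma_*}$.
\item Suppose that $\cP$ is nondegenerate and $x\ne y$. If $F=H(g)$, suppose
also that $g(x,\cdot,y)$ is not constant. Then
$\mathcal R_M(F)\ge cM^{-\gamma_*}$. This remains true if $\cP$ is restricted
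to time-homogeneous chains with a symmetric density and $\psi_j=1$.
\end{enumerate}
\end{theorem}

\subsection{Conventions}
Constants $c,C>0$ may change from line to line. They depend only on
$d,n,s,x,y,g$, the class $\cP$ and auxiliary functions fixed once and for all.

Since $I(g)$ is bounded on $\cP$, the error of
$\widehat I(g)/\max(\widehat I(1),c_0)$ is at most
$C|\widehat I(g)-I(g)|+C|\widehat I(1)-I(1)|$. To prove part (1) it therefore
suffices to estimate $I=I(g)$ for a single product $g=\prod_j g_j$, and we may
use $CM$ calls. Write $(UU')(a,b)=\int U(a,z)U'(z,b)\,dz$ for the composition
of kernels. Then
\[
I=(P_1\cdots P_n)(x,y),\qquad P_j(a,b)=p_j(a,b)g_j(a,b).
\]

A kernel $U$ is \emph{tame} if $|U(a,b)|\le C(1+|a|)^Ce^{-c|a-b|^2}$, with
constants as above. This notion is symmetric in $a$ and $b$. It is preserved
by composition, by multiplication with polynomially bounded functions, and by
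convolution in either variable with a signed measure of total variation at
most $C$ on the unit ball. By Assumption~\ref{ass}, $|P_j|_s$ is tame.

\section{Simulation of bridges via all meeting times}\label{sec3}

\subsection{Signed particles}
Fix a bounded even function $K$, supported in the ball of radius $1/2$, with
integral one and vanishing moments of orders $1,\dots,\underline s$. For
integers $l\ge0$ let $K_l(z)=2^{dl}K(2^lz)$. Write $\Id$ for the unit mass at
zero, write convolution as a product, and define the signed measures
\begin{gather*}
Q_l=\Id-K_l,\qquad \widetilde K_l=\Id-Q_l^2,\\
D_l^{\pm}=Q_l\pm Q_{l+1},\qquad D_l=D_l^-D_l^+=Q_l^2-Q_{l+1}^2 .
\end{gather*}
They are even, have total variation at most $C$, and are supported in the ball
of radius $2^{-l}$. The measures $\widetilde K_l$ and $D_l$ have densities
bounded by $C2^{dl}$, which we denote by the same symbols. For a kernel $U$,
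let $\mu U$ and $U\mu$ be its convolutions with $\mu$ in the first and second
variable. Since $Q_l$ annihilates polynomials of degree at most
$\underline s$, Taylor's formula shows that
\begin{equation}\label{taylor}
2^{sl}\mu P_j\ \text{ and }\ 2^{sl}P_j\mu\ \text{ are tame for }
\mu\in\{Q_l,D_l^+,D_l^-\}.
\end{equation}

A \emph{word} is a kernel $U=\mu_iP_{i+1}\mu_{i+1}\cdots P_j\mu_j$, where
$i<j$ and each $\mu$ is one of $\Id,Q_l^2,D_l^\pm,D_l$ for some $l$. A
\emph{forward particle} for $U$ starts at a point $a$ with weight one and
reads the word from left to right. At a factor $P_k$ it moves by a forward
call, and its weight is multiplied by the value of $g_k$ on that step. At a
factor $\mu$ it is displaced by a sample from $|\mu|/\|\mu\|$, and its weight
is multiplied by $\|\mu\|$ times the sign of $\mu$ at that sample. Its final
position $X$ and weight $\cX$ satisfy
\[
\E[\cX f(X)]=\int U(a,z)f(z)\,dz,\qquad
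\E[\cX^2 f(X)]=\int \overline U(a,z)f(z)\,dz .
\]
Here $\overline U$ arises from $U$ on replacing $\mu$ by $\|\mu\|\,|\mu|$ and
$P_k$ by $p_kg_k^2$. A \emph{reverse particle} $(Y,\cY)$ starts at $b$, reads
the word from right to left, uses reverse calls, and also collects the weights
$\psi_k$. It satisfies the same identities with $U(z,b)$ and
$\overline U(z,b)$, where $P_k$ is now replaced by $p_k\psi_kg_k^2$. In both
cases $U$ and $\overline U$ are tame.

\begin{lemma}\label{var}
Let $U,U'$ be words and $D\in\{D_l,\widetilde K_l\}$. Let $(X_i,\cX_i)$,
$i\le m$, be forward particles for $U$ from points $a_i$, and let
$(Y_k,\cY_k)$, $k\le m'$, be reverse particles for $U'$ from points $b_k$, all
independent. For real numbers $c_{ik}$ put
\[
Z=\frac1{mm'}\sum_{i,k}c_{ik}\cX_i\cY_k D(X_i-Y_k).
\]
Then $\E Z=(mm')^{-1}\sum_{i,k}c_{ik}(UDU')(a_i,b_k)$, and there is a tame
kernel $\Gamma$ with
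\[
\Var Z\le\Bigl(\frac1m+\frac1{m'}+\frac{2^{dl}}{mm'}\Bigr)
\frac1{mm'}\sum_{i,k}c_{ik}^2\,\Gamma(a_i,b_k).
\]
\end{lemma}

\begin{proof}
The mean follows from independence. Let $\xi_{ik}=\cX_i\cY_kD(X_i-Y_k)$. By
the Hoeffding decomposition and the Cauchy--Schwarz inequality,
$(mm')^2\Var Z$ is at most
\[
\sum_{i,k}c_{ik}^2\Bigl(m'\,\E\bigl[\E[\xi_{ik}\mid X_i,\cX_i]^2\bigr]
+m\,\E\bigl[\E[\xi_{ik}\mid Y_k,\cY_k]^2\bigr]+\E\xi_{ik}^2\Bigr).
\]
The first expectation equals $\int\overline U(a_i,z)(DU')(z,b_k)^2dz$, which
is tame in $(a_i,b_k)$. The second is tame for the same reason. The third is
at most $C2^{dl}(\overline U\,|D|\,\overline{U'})(a_i,b_k)$.
\end{proof}

\subsection{Summing over the meeting time}
Insert $\Id=\widetilde K_l+Q_l^2$ at time $1$. In the term containing $Q_l^2$
insert it again at time $2$, and continue up to time $n-1$. This gives
\begin{equation}\label{tele}
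I=\sum_{j=1}^{n-1}\bigl((P_1Q_l^2P_2\cdots Q_l^2P_j)\,\widetilde K_l\,
(P_{j+1}\cdots P_n)\bigr)(x,y)+B_l,
\end{equation}
where
\[
B_l=\bigl((P_1Q_l)(Q_lP_2Q_l)\cdots(Q_lP_n)\bigr)(x,y).
\]
Estimate each term of the sum as in Lemma~\ref{var}, with $c_{ik}=1$ and with
$M$ particles from each of $x$ and $y$. Let $\widehat I_l$ be the sum of these
estimates.

\begin{theorem}\label{simple}
The estimator $\widehat I_l$ uses at most $n^2M$ calls, and
\[
\E\widehat I_l=I-B_l,\qquad |B_l|\le C2^{-nsl},\qquad
\Var\widehat I_l\le C\bigl(M^{-1}+2^{dl}M^{-2}\bigr).
\]
Let $\gamma'=\min(1/2,\,2ns/(d+2ns))$, and let $l$ be the least integer with
$2^{dl}\ge M^{2-2\gamma'}$. Then the root-mean-square error is
$O(M^{-\gamma'})$, and the expected number of operations is $O(M\log M)$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{var} to \eqref{tele}, and apply \eqref{taylor} to each of the
$n$ factors of $B_l$. The error bound follows since
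$2ns(1-\gamma')\ge d\gamma'$. To evaluate the double sums, sort the particles
into boxes of side $2^{-l}$ as in \cite[Section 6.2]{BMS}, keeping only the
occupied boxes. The forward positions have bounded densities, so the expected
number of pairs in neighbouring boxes is at most $CM^22^{-dl}\le CM$.
\end{proof}

For $n=2$ and $n=3$ we have $\gamma'=\gamma_*$, so Theorem~\ref{main}(1) is
proved in these cases. In the next two sections we assume $n\ge4$ and estimate
the bias $B_l$ as well.

\section{The anchored forward-reverse algorithm}\label{sec4}

A \emph{profile} is a vector $\bl=(l_1,\dots,l_{n-1})$ of nonnegative
integers. Put $l_0=l_n=0$ and
\[
e_j=\max(l_{j-1},l_j),\qquad E_{ik}=e_{i+1}+\dots+e_k,\qquad E=E_{0n}.
\]
Define
\[
T_j=2^{se_j}D^+_{l_{j-1}}P_jD^-_{l_j},\qquad
T_{ik}=T_{i+1}\cdots T_k,\qquad \tau(\bl)=T_{0n}(x,y),
\]
where the measures belonging to the times $0$ and $n$ are replaced by $\Id$.
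By \eqref{taylor} these kernels are tame, uniformly in $\bl$. In particular
$|\tau(\bl)|\le C$. Replacing each $Q_l^2$ in $B_l$ by
$Q_l^2-Q_{l'}^2=D_l+\dots+D_{l'-1}$ changes $B_l$ by $O(2^{-sl'})$. Letting
$l'\to\infty$, we obtain the absolutely convergent expansion
\begin{equation}\label{series}
B_l=\sum_{l_1,\dots,l_{n-1}\ge l}2^{-sE(\bl)}\tau(\bl).
\end{equation}

Let $\kappa=d/(2s)$. The \emph{price} of a time interval $[i,k]\subset[0,n]$
with $k-i\ge2$ is
\[
E_{ik}+\kappa\min_{i<j<k}l_j .
\]
It measures, on a logarithmic scale, how many particles we spend on a value of
$T_{ik}$ when they meet at the coarsest interior time. Regard $[i,k]$ as an
undirected edge between $i$ and $k$. Let $\Lambda=\Lambda(\bl)$ be the least
number such that $0$ and $n$ are joined by a path of edges of price at most
$\Lambda$, and fix a simple path $\mathcal G$ of this kind. The path may go
backwards in time. For $n=4$, for example, it may consist of $[0,3]$, $[1,3]$
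and $[1,4]$.

\subsection*{The algorithm for one profile}
Given a budget $N>0$, let $m=\lceil2^{s\Lambda}\rceil$ and
$R=\lfloor N/m\rfloor$. If $R=0$, return $\widehat\tau=0$. Otherwise equip
$\R^R$ with the inner product
$\langle\alpha,\beta\rangle=R^{-1}\sum_r\alpha(r)\beta(r)$ and its norm, and
proceed as follows.

\begin{description}
\item[Anchor step] Let $\nu$ be the probability density proportional to
$e^{-|a|}$. For $0<i<n$ and $r\le R$, draw independent anchors
$a_i^r\sim\nu$ and put $\lambda_i^r=\nu(a_i^r)^{-1/2}$. At the two ends put
$a_0^r=x$, $a_n^r=y$ and $\lambda_0^r=\lambda_n^r=1$.

\item[FR step] For each $[i,k]\in\mathcal G$ choose $j$ with $i<j<k$ and $l_j$
minimal, and write $T_{ik}=2^{sE_{ik}}UD_{l_j}U'$ with words $U,U'$ that meet
at time $j$. Start $m$ forward particles for $U$ from each $a_i^r$, and $m$
reverse particles for $U'$ from each $a_k^{r'}$. Let $\widehat T_{ik}(r,r')$
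be the average of $2^{sE_{ik}}\cX\cY D_{l_j}(X-Y)$ over the $m^2$ pairs that
belong to these two anchors. Form the matrix
\[
A_{ik}(r,r')=R^{-1}\lambda_i^r\,\widehat T_{ik}(r,r')\,\lambda_k^{r'}.
\]

\item[Fitting step] With the constant $C_3$ specified below, minimize
\[
\Phi(b_0,\dots,b_n)=\sum_{[i,k]\in\mathcal G}\|A_{ik}b_k-b_i\|^2
\]
over $b_0,\dots,b_{n-1}\in[-C_3,C_3]^R$, with $b_n=\one$. Let
$(\widehat\beta_i)$ be the minimizer of least norm, and return
$\widehat\tau=\langle\one,\widehat\beta_0\rangle$.
\end{description}

\begin{theorem}\label{anchor}
Suppose that $2^{dl_j}\ge N$ for $0<j<n$. Then the algorithm uses at most $CN$
calls, and
\[
\E|\widehat\tau-\tau(\bl)|^2\le C\min(1,\,2^{s\Lambda}/N).
\]
\end{theorem}

\begin{proof}
The number of calls and the case $R=0$ are clear. For $R\ge1$ it suffices to
bound the mean square error by $C/R$. Put $\alpha_0=\beta_n=\one$ and
\[
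\alpha_i(r)=\lambda_i^rT_{0i}(x,a_i^r)\quad(i>0),\qquad
\beta_i(r)=\lambda_i^rT_{in}(a_i^r,y)\quad(i<n).
\]
Then $\alpha_n=\beta_0=\tau(\bl)\one$. By tameness, the entries of all these
vectors are bounded by a constant, which we take as $C_3$. We claim that for
$[i,k]\in\mathcal G$,
\begin{equation}\label{resid}
\E\|A_{ik}\beta_k-\beta_i\|^2\le C/R,\qquad
\E\|A_{ik}^{\top}\alpha_i-\alpha_k\|^2\le C/R .
\end{equation}

Given the anchors, $(A_{ik}\beta_k)(r)$ has the form in Lemma~\ref{var}, with
$m$ forward particles, $m'=mR$ reverse particles, and coefficients
$2^{sE_{ik}}\lambda_i^r\lambda_k^{r'}\beta_k(r')$. Since $2^{dl_j}\ge mR$ and
the price of $[i,k]$ is at most $\Lambda$,
\[
2^{2sE_{ik}}\Bigl(\frac1m+\frac1{mR}+\frac{2^{dl_j}}{m^2R}\Bigr)
\le\frac{3\cdot2^{2s(E_{ik}+\kappa l_j)}}{m^2R}\le\frac3R .
\]
The conditional mean of $(A_{ik}\beta_k)(r)$ is the average over $r'$ of
$\lambda_i^rT_{ik}(a_i^r,a_k^{r'})\lambda_k^{r'}\beta_k(r')$. Given $a_i^r$,
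these $R$ terms are independent with mean $\beta_i(r)$. With the tame kernel
$\Gamma'(a,b)=3\Gamma(a,b)+T_{ik}(a,b)^2$ we therefore get
\[
\E\|A_{ik}\beta_k-\beta_i\|^2\le
R^{-1}\,\E\bigl[(\lambda_i^1)^2\,\Gamma'(a_i^1,a_k^1)\,
(\lambda_k^1\beta_k(1))^2\bigr].
\]
For $0<i<k<n$ the last expectation is
\[
\iint\Gamma'(a,b)\,T_{kn}(b,y)^2\,\nu(b)^{-1}\,da\,db\le C,
\]
because $T_{kn}(\cdot,y)$ has Gaussian decay. If $i=0$, the integral over $a$
is replaced by evaluation at $x$. If $k=n$, the integral over $b$ and its
weight are replaced by evaluation at $y$. The bound holds in these cases too.
This proves the first half of \eqref{resid}. The second half follows on
exchanging the forward and reverse directions.

The family $(\beta_i)$ is feasible in the fitting step, so
$\E\Phi(\widehat\beta)\le\E\Phi(\beta)\le C/R$. Now let
$f_i=\langle\alpha_i,\widehat\beta_i\rangle$. Then $f_0=\widehat\tau$ and
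$f_n=\tau(\bl)$. For each edge $[i,k]\in\mathcal G$,
\[
f_i-f_k=\langle\alpha_i,\widehat\beta_i-A_{ik}\widehat\beta_k\rangle
+\langle A_{ik}^\top\alpha_i-\alpha_k,\widehat\beta_k\rangle .
\]
As $\|\alpha_i\|$ and $\|\widehat\beta_k\|$ are at most $C_3$, this gives
$\E|f_i-f_k|^2\le C/R$. The bound does not depend on the direction in which
the path crosses the edge. Summing along $\mathcal G$ completes the proof.
\end{proof}

\section{Convergence rate of the anchored algorithm}\label{sec5}

A term of \eqref{series} has size at most $C2^{-sE}$, and its estimation
becomes useful at a budget of $2^{s\Lambda}$. The rate is therefore governed
by the smallest possible ratio $E/\Lambda$. Put
\[
\omega_r=\frac{\kappa}{\kappa+2}\Bigl(\frac{\kappa}{\kappa+1}\Bigr)^{r-2},
\qquad r\ge2 .
\]
Then $\gamma=1-\omega_n$ for $n\neq3$, and
\begin{equation}\label{omega}
1-\omega_2=2\omega_2/\kappa,\qquad
\omega_r-\omega_{r+1}=\omega_{r+1}/\kappa .
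\end{equation}
The definitions of $E$ and $\Lambda$ make sense for all
$\bl\in[0,\infty)^{n-1}$.

\begin{lemma}\label{comb}
Let $n\ge4$ and $\bl\in[0,\infty)^{n-1}$. Then $\Delta:=E-\gamma\Lambda\ge0$.
Moreover, $\bl$ lies within distance $C\Delta$ of a permutation of the vector
$\kappa^{-1}\Lambda\cdot(\omega_2,\dots,\omega_n)$.
\end{lemma}

\begin{proof}
Let $\bl\ne0$. The intervals of a path from $0$ to $n$ cover $[0,n]$, so
$\Lambda>0$. By homogeneity assume $\Lambda=1$. Colour a time black if it is
joined to $0$ by edges of price less than one, and white otherwise. Then $0$
is black and $n$ is white. With $w_{ik}=1-E_{ik}$ we have
\begin{equation}\label{cut}
\kappa l_j\ge w_{ik}\quad\text{if $i<j<k$ and $i,k$ have different colours.}
\end{equation}
Enlarging an interval can only decrease $w$. Call $[i,k]$ \emph{good} if
$w_{ik}\le\omega_{k-i}$, and \emph{strictly good} if the inequality is strict.
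We must show that $[0,n]$ is good. Two rules follow from \eqref{omega} and
\eqref{cut}.

\begin{enumerate}
\item[(a)] If $j-1$ and $j+1$ have different colours, then $[j-1,j+1]$ is
good. Indeed, $w=w_{j-1,j+1}$ satisfies $1-w\ge2l_j\ge2w/\kappa$.
\item[(b)] If $[i,j]$ is (strictly) good and one of $i,\dots,j-1$ differs in
colour from $j+1$, then $[i,j+1]$ is (strictly) good. Indeed,
$w_{ij}-w_{i,j+1}=e_{j+1}\ge l_j\ge w_{i,j+1}/\kappa$. The mirror image of
this rule extends an interval to the left.
\end{enumerate}

\emph{Case 1: time $1$ is black.} Let $j\ge2$ be the first white time. By (a),
$[j-2,j]$ is good, and by (b) so is $[0,j]$. If $j=n$ we are done. If $j+1$ is
white, (b) extends this interval to $[0,n]$.

If $j+1$ is black, then $j+2\le n$. Put $w=w_{0j}$ and $w'=w_{0,j+2}$. One of
$j-1$ and $j$ differs in colour from $j+2$, so \eqref{cut} gives
\[
\frac\kappa2(w-w')\ge\kappa l_{j+1}\ge w_{j-1,j+2}
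\ge w'+l_{j-1}\ge w'+\frac w\kappa .
\]
For $w>0$ we conclude that
\[
w'\le\frac{\kappa^2-2}{\kappa(\kappa+2)}\,w
<\Bigl(\frac\kappa{\kappa+1}\Bigr)^2w\le\omega_{j+2},
\]
since $\kappa^3(\kappa+2)-(\kappa^2-2)(\kappa+1)^2=\kappa^2+4\kappa+2>0$. For
$w\le0$ we have $w'\le0$. So $[0,j+2]$ is strictly good, and by (b) so is
$[0,n]$.

\emph{Case 2: time $n-1$ is white.} This is Case 1 with time reversed and the
colours exchanged.

\emph{Case 3: $1$ is white, $n-1$ is black, and the colours do not alternate.}
Let $j$ be the first time with the same colour as $j+1$. Then
$1\le j\le n-2$, and $j-1$ has the other colour. By (a), $[j-1,j+1]$ is good.
Since $j-1$ and $j$ differ in colour, (b) extends it to $[j-1,n]$. Since $n-1$
and $n$ differ in colour, (b) then extends it to $[0,n]$.

\emph{Case 4: the colours alternate.} Then $n$ is odd, so $n\ge5$. Put
$w=w_{05}$ and $e=\min(e_1,\dots,e_5)$. Applying \eqref{cut} to $[0,3]$ and
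$[2,5]$ gives
\[
\kappa e\ge\kappa\min(l_1,\dots,l_4)\ge w+2e .
\]
If $\kappa\le2$, then $w\le0$. Otherwise $w\le(\kappa-2)(1-w)/5$, that is,
$w\le(\kappa-2)/(\kappa+3)$. This is less than $\omega_5$, because
\[
\kappa^4(\kappa+3)-(\kappa^2-4)(\kappa+1)^3=\kappa^3+11\kappa^2+12\kappa+4>0 .
\]
So $[0,5]$ is strictly good, and by (b) so is $[0,n]$.

We have shown that $\Delta\ge0$. If $\Delta=0$, then $[0,n]$ was built by (a)
and (b) alone, with equality at each step. The time $j$ that becomes interior
when the interval reaches length $r$ then has $l_j=\omega_r/\kappa$. This
proves the second assertion when $\Delta=0$.

Finally, $E$ and $\Lambda$ are formed from linear functions by finitely many
sums, maxima and minima. They are therefore Lipschitz, and the orthant is a
finite union of finitely generated cones on each of which both are linear.
Write $\bl$ as a nonnegative combination of the generators of such a cone, and
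drop the generators at which $\Delta$ is positive. The resulting vector
$\bl^0$ satisfies $\Delta(\bl^0)=0$ and $|\bl-\bl^0|\le C\Delta(\bl)$. Hence
also $|\Lambda(\bl)-\Lambda(\bl^0)|\le C\Delta(\bl)$, and the lemma follows.
\end{proof}

\begin{remark}
The lemma fails for $n=3$. If $l_1=l_2$, the cheap edges $[0,2]$ and $[1,3]$
do not join $0$ to $3$, and $E/\Lambda=3/(\kappa+3)=6s/(d+6s)$. We shall see
that no algorithm avoids this parity obstruction.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{main}(1) for $n\ge4$]
Write $M=2^{s\Lambda_M}$, and let $l_*$ be the least integer with
$2^{dl_*}\ge M^{2-2\gamma_*}$. Then $2^{dl_*}\ge M$ and
$\kappa l_*\ge(1-\gamma_*)\Lambda_M$. By Theorem~\ref{simple},
$\widehat I_{l_*}$ estimates $I-B_{l_*}$ with error $O(M^{-\gamma_*})$. For a
profile with all entries at least $l_*$, put
\[
J(\bl)=E+\tfrac12(\Lambda_M-\Lambda)_+-\gamma_*\Lambda_M .
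\]
We claim that $J\ge0$, and that for each $t\ge0$ at most $C(1+t)^{n-1}$ of
these profiles have $J\le t$.

If $\gamma>1/2$, Lemma~\ref{comb} gives
$J\ge E-\Lambda/2\ge(1-\frac1{2\gamma})E$, and the claim follows from
$E\ge\max_jl_j$. If $\gamma\le1/2$, then
$J\ge\Delta+\gamma(\Lambda-\Lambda_M)_+\ge0$. In this case Lemma~\ref{comb}
also gives
\[
\omega_n\Lambda_M\le\kappa\min_{0<j<n}l_j\le\omega_n\Lambda+C\Delta .
\]
Hence $|\Lambda-\Lambda_M|\le CJ$, and $\bl$ lies within $CJ$ of a permutation
of $\kappa^{-1}\Lambda_M(\omega_2,\dots,\omega_n)$. This proves the claim. It
follows that $\sum_{\bl}2^{-sJ(\bl)/2}\le C$, uniformly in $M$.

Now estimate each $\tau(\bl)$ with the budget $N=M2^{-sJ(\bl)}\le M$, and set
\[
\widehat I=\widehat I_{l_*}+\sum_{l_1,\dots,l_{n-1}\ge l_*}
2^{-sE(\bl)}\widehat\tau(\bl).
\]
Only finitely many terms are nonzero, and at most $CM$ calls are made. By
Theorem~\ref{anchor}, the root-mean-square error of one term is at most
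\[
C2^{-sE}\min\bigl(1,2^{s(\Lambda-\Lambda_M+J)/2}\bigr)
\le C2^{-sE-s(\Lambda_M-\Lambda)_+/2+sJ/2}=CM^{-\gamma_*}2^{-sJ/2}.
\]
The assertion follows from \eqref{series} and Minkowski's inequality.
\end{proof}

\section{Optimality among adaptive algorithms}\label{sec6}

We now prove Theorem~\ref{main}(2) for all $n\ge2$. A superscript $0$ on $F$,
$I$ or $H$ denotes the value for the Gaussian walk with step density
$\varphi$. Put $f=1$ if $F=I(1)$, and $f=g-H^0(g)$ if $F=H(g)$. In both cases
\begin{equation}\label{sign}
F-F^0=\theta\,\bigl(I(f)-I^0(f)\bigr)\quad\text{with }c\le\theta\le C,
\end{equation}
where $\theta=1$ or $\theta=1/I(1)$, respectively. Choose disjoint closed
cubes $\mathcal C_0,\dots,\mathcal C_n$, the first centred at $x$ and the last
at $y$, such that $f(x,\cdot,y)$ has no zero on
$\mathcal C_1\times\dots\times\mathcal C_{n-1}$. Fix a smooth function $\chi$
with compact support in $(-1/2,1/2)^d$, with $\int\chi=0$ and $\chi(0)=1$. For
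a cube $v$ with centre $z$ and side $h$, let $\chi_v=\chi((\cdot-z)/h)$ and
$|v|=h^d$.

\subsection{The Monte Carlo barrier}
For $\delta\in\R^n$ near zero, consider the symmetric transition density
\[
\varphi(b-a)+\sum_{j=1}^n\delta_j\bigl(\chi_{\mathcal C_{j-1}}(a)
\chi_{\mathcal C_j}(b)+\chi_{\mathcal C_j}(a)\chi_{\mathcal C_{j-1}}(b)\bigr).
\]
With $\psi=1$ it defines an element of $\cP$. The integral $I(f)$ is a
polynomial in $\delta$, in which $\delta_1\cdots\delta_n$ has the coefficient
$\int f\prod_{0<j<n}\chi_{\mathcal C_j}(z_j)^2dz\ne0$. By \eqref{sign}, the
smooth function $\delta\mapsto F$ has a nonzero gradient at some point near
zero. Take two parameters $\delta,\delta'$ there, a distance $cM^{-1/2}$ apart
in the direction of the gradient. Each call contributes at most
$C|\delta-\delta'|^2$ to the Kullback--Leibler divergence, whatever its
starting point. The chain rule and Le Cam's two-point method give
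$\mathcal R_M(F)\ge cM^{-1/2}$. It remains to treat $\gamma<1/2$, which we
assume from now on.

\subsection{A chain with hidden phases}
For $0<j<n$ define
\[
h_j=M^{-2\omega_{j+1}/d}\quad(n\ne3),\qquad h_j=M^{-2/(d+6s)}\quad(n=3),
\]
and put $h_0=h_1$, $h_n=h_{n-1}$. For a small $\eps>0$ and $1\le j\le n$, let
$\delta_j=\eps h_{j-1}^s$ and $\rho_j=\delta_1\cdots\delta_j$, with
$\rho_0=1$. Both $h_j$ and $\delta_j$ are nondecreasing in $j$. For $n\ne3$,
\eqref{omega} gives $\rho_j=\eps^jM^{\omega_j-1}$ for $j\ge2$. Hence for all
$n$,
\begin{equation}\label{size}
\rho_n=\eps^nM^{-\gamma},\qquad Mh_n^d=M^{2\gamma-1}\to0,
\end{equation}
and
\begin{equation}\label{balance}
M^2h_j^d\rho_{j+1}^2\le\eps^2\quad(n\ne3,\ 0<j<n),\qquad
M^2h_1^d\delta_1^6\le\eps^2\quad(n=3).
\end{equation}
The constants $C$ below do not depend on $\eps$.

For $0<j<n$, let \emph{layer} $j$ be a family of at least $ch_j^{-d}$ disjoint
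cubes of side $h_j$ in $\mathcal C_j$, called \emph{cells}. Layers $0$ and $n$
each consist of one cell, of side $h_0$ and $h_n$, centred at $x$ and $y$. We
denote these two cells by $x$ and $y$ as well. If one of the cells $u,v$ is in
layer $j-1$ and the other is in layer $j$, write $u\sim v$ and
$\delta_{uv}=\delta_j$. Give each cell a phase
$\vartheta_v\in\R/2\pi\mathbb Z$, and put
\begin{equation}\label{hard}
p^\vartheta(a,b)=\varphi(b-a)+\sum_{(u,v):\,u\sim v}
\delta_{uv}\cos(\vartheta_u-\vartheta_v)\chi_u(a)\chi_v(b).
\end{equation}
The summands have disjoint supports in a fixed compact set, integrate to zero
in each variable, and have H\"older norm at most $C\eps$. For small $\eps$,
therefore, $p^\vartheta$ is a symmetric transition density, and
$p_j=q_j=p^\vartheta$, $\psi_j=1$ defines an element of $\cP$. Forward and
reverse calls coincide for this chain.

Under $\PP_\sigma$, let $\vartheta_x=\sigma$ and $\vartheta_y=0$, and let the
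other phases be independent and uniform.

\begin{lemma}\label{sep}
There are numbers $c_M$ with $|c_M|\ge c$ such that
\[
\E_\sigma\bigl|I(f)-I^0(f)-c_M\rho_n\cos\sigma\bigr|^2\le Ch_n^d=o(\rho_n^2).
\]
\end{lemma}

\begin{proof}
The integrand of $I(f)$ is bounded by a fixed Gaussian function of
$z_1,\dots,z_{n-1}$. Changing the phase of a cell $v\ne x,y$ thus changes
$I(f)$ by at most $C|v|$. By the Efron--Stein inequality,
$\Var I(f)\le C\sum_v|v|^2\le Ch_n^d$.

In computing the mean we may discard the paths with two of $z_0,\dots,z_n$ in
one cell, at a cost of $O(h_n^d)$. For the other paths, expand
$\prod_jp^\vartheta(z_{j-1},z_j)$ according to \eqref{hard}. If a term uses
the perturbation at exactly one of the steps $j$ and $j+1$, then the uniform
phase of the cell of $z_j$ occurs in exactly one factor, and the term has mean
zero. This leaves the unperturbed term and the fully perturbed term. The
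latter vanishes unless each $z_j$ lies in a cell $v_j$ of layer $j$, and its
mean is then $2^{1-n}\rho_n\cos\sigma\prod_{0<j<n}\chi_{v_j}(z_j)^2$. So the
bound holds with
\[
c_M=2^{1-n}\int f\prod_{0<j<n}\ \sum_{v\text{ in layer }j}\chi_v(z_j)^2\,dz,
\]
and $|c_M|\ge c$ by the choice of the cubes. Finally,
$h_n^d=M^{2\gamma-2}=o(M^{-2\gamma})$.
\end{proof}

\subsection{The relative phase cannot be learned}

\begin{theorem}\label{tv}
Let $\gamma<1/2$. For every algorithm with at most $M$ calls, the laws of its
output under $\PP_0$ and $\PP_\pi$ have total variation distance at most
$C\eps+o(1)$, uniformly over all algorithms.
\end{theorem}

\begin{proof}
By conditioning on its internal randomness, we may assume that the algorithm
is deterministic and makes exactly $M$ calls. We compare the laws of the
sequence of answers.

\emph{Step 1: bounding the number of answers per cell.} By \eqref{size} there
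is an integer $k_0$ with $M(Mh_n^d)^{k_0}\to0$. At a given call, a cell is
\emph{closed} if it is $x$ or $y$, or if it contains $k_0$ earlier answers.
Otherwise it is \emph{open}. Modify the experiment by omitting from
\eqref{hard} the terms in which $v$ is closed. Since $\int\chi_v=0$, the
result is still a density in $b$, and it agrees with $p^\vartheta$ outside the
closed cells. Each answer falls in a given cell $v$ with conditional
probability at most $C|v|$. So the probability that some answer falls in a
closed cell is at most
\[
CMh_n^d+\sum_v(CM|v|)^{k_0+1}=o(1).
\]
It therefore suffices to treat the modified experiment.

\emph{Step 2: the likelihood.} Suppose that call $t$ starts at $a\in u$ and
returns $b\in v$, where $v\sim u$ is open. We then say that it creates the
edge $t:u\to v$, and put
\[
\ell_t=1+\frac{\delta_{uv}\chi_u(a)\chi_v(b)}{\varphi(b-a)}
\cos(\vartheta_u-\vartheta_v).
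\]
For all other calls put $\ell_t=1$. Then $L_t=\ell_1\cdots\ell_t$ is the
density of the first $t$ answers with respect to their law for the Gaussian
walk. Each cell has at most $k_0$ incoming edges, and $x,y$ have none.

Write $\partial_v=\partial/\partial\vartheta_v$. On functions of the phases we
use the submultiplicative norm
$\|\phi\|=\sup|\phi|+\sum_v\sup|\partial_v\phi|$. For an edge $t:u\to v$ set
\[
r_t=1-1/\ell_t,\qquad
\eta_t=\partial_u\log\ell_t=-\partial_v\log\ell_t .
\]
Then $\|r_t\|+|\eta_t|\le C\delta_{uv}$.

Fix the phases, and evaluate all functions at these phases. Given the past of
call $t$, the starting cell $u$ is known. Let $\xi_v,\xi'_v$ be numbers
determined by the past, and let $\zeta$ equal $\xi_vr_t+\xi'_v\eta_t$ if the
call creates an edge $u\to v$, and zero if it creates no edge. On the cell
$v$, both $r_t\ell_t\varphi(b-a)$ and $\eta_t\ell_t\varphi(b-a)$ are constant
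multiples of $\chi_v(b)$. Hence
\begin{equation}\label{mart}
\E[\zeta\mid\text{past}]=0,\qquad
\E[\zeta^2\mid\text{past}]\le
C\sum_{v\sim u,\ v\text{ open}}|v|\,\delta_{uv}^2\bigl(\xi_v^2+(\xi'_v)^2\bigr).
\end{equation}
In particular the scores $S_v=\partial_v\log L_t$ are martingales in $t$. Each
edge changes only two of them, so at all times
\begin{equation}\label{score}
\E\sum_{v\text{ in layer }j}S_v^2\le CM\delta_{j+1}^2,\qquad 0<j<n.
\end{equation}

\emph{Step 3: integration by parts.} For a vector field $V=(V_v)$ on the torus
of phases, which may depend on the answers, put
\[
\cD_tV=L_t^{-1}\sum_v\partial_v(L_tV_v)=\sum_v(\partial_vV_v+V_vS_v).
\]
Suppose that $V_x\equiv1$ and $V_y\equiv0$. Averaging over the phases other
than $\vartheta_x,\vartheta_y$ annihilates the derivatives in those variables.
Thus $\partial_\sigma\int L_M\,d\vartheta=\int L_M\cD_MV\,d\vartheta$, and the
total variation distance in question is at most
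\begin{equation}\label{ibp}
\frac12\int_0^\pi\E_\sigma|\cD_MV|\,d\sigma .
\end{equation}

We build $V$ along with the answers. Start from a constant field $V^0$ with
$V^0_x=1$ and $V^0_y=0$, so that $\cD_0V^0=0$. If call $t$ creates no edge,
leave the field unchanged. If it creates the edge $u\to v$, put
$V^t=V+r_tG^v$, where $V=V^{t-1}$. Here $G^v$ is a field determined by $v$ and
the past, whose $x$ and $y$ components vanish. Then
$L_tV^t=\ell_tL_{t-1}V+(\ell_t-1)L_{t-1}G^v$, and the product rule gives
\begin{equation}\label{incr}
\cD_tV^t-\cD_{t-1}V^{t-1}
=(V_u-V_v+G^v_u-G^v_v)\,\eta_t+r_t\,\cD_{t-1}G^v .
\end{equation}
By \eqref{mart}, $\cD_tV^t$ is a martingale. In view of \eqref{ibp}, it
remains to choose $V^0$ and $G^v$ so that, for all values of the phases,
\begin{equation}\label{goal}
\E(\cD_MV^M)^2\le C\eps^2 .
\end{equation}
Below, $\be_v$ is the unit vector belonging to the cell $v$.

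\emph{Step 4: the case $n\ne3$.} Take $V^0=\be_x$ and $G^v=(V_u-V_v)\be_v$.
Then the first term in \eqref{incr} vanishes, and the edge $t:u\to v$ replaces
$V_v$ by $(1-r_t)V_v+r_tV_u$. We claim that for a constant $A$ and large $M$,
\[
\|V_v\|\le A^j\rho_j\quad\text{at all times, for $v$ in layer $j$.}
\]
This is clear for $j=0$ and $j=n$. Any other component starts at zero and is
updated at most $k_0$ times, and $\|1-r_t\|\le2$. By induction on $t$, its
norm is at most
\[
Ck_02^{k_0}\max\bigl(\delta_jA^{j-1}\rho_{j-1},\
\delta_{j+1}A^{j+1}\rho_{j+1}\bigr).
\]
For $A=Ck_02^{k_0}$ this is at most $A^j\rho_j$ once $A\delta_n\le1$, which
proves the claim.

Now
\[
\cD_{t-1}G^v=(V_u-V_v)S_v+\partial_vV_u-\partial_vV_v .
\]
For $v\sim u$ in layer $j$, where $0<j<n$, we have $\delta_{uv}\le\delta_{j+1}$
and $\delta_{uv}(\|V_u\|+\|V_v\|)\le C\rho_j$. Also
$\sum_v(\partial_vV_u)^2\le\|V_u\|^2$, and $V_v\equiv0$ for all but at most
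$M$ cells of the layer. Summing over the cells $v\sim u$ of layer $j$ gives
\[
\sum_v\delta_{uv}^2(\cD_{t-1}G^v)^2
\le C\rho_j^2\Bigl(\sum_vS_v^2+1+M\delta_{j+1}^2\Bigr).
\]
By \eqref{mart} and \eqref{score},
\[
\E(\cD_MV^M)^2\le C\sum_{j=1}^{n-1}Mh_j^d\bigl(M\rho_{j+1}^2+\rho_j^2\bigr).
\]
Together with \eqref{size} and \eqref{balance}, this proves \eqref{goal}.

\emph{Step 5: the case $n=3$.} All $h_j$ are now equal to one number $h$, and
all $\delta_j$ to one number $\delta$. Let $V^0_v$ be $1$ in layers $0$ and
$2$, and $0$ in layers $1$ and $3$. Put $W=V-V^0$ and $\varsigma_v=1-2V^0_v$,
so that $V_u-V_v=\varsigma_v+W_u-W_v$ for $u\sim v$. Take
\[
G^v=(\varsigma_v+W_u-W_v)\be_v+\varsigma_v\sum_{i:v\to w}r_i\be_w ,
\]
where the sum runs over the earlier edges leaving $v$.

A component $W_w$ receives the term $r_t(\varsigma_w+W_u-W_w)$ for each of the
at most $k_0$ edges $t:u\to w$. In addition it receives at most $k_0^2$ terms
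$\pm r_tr_i$, which belong to directed paths of length two ending at $w$. As
long as all components have norm at most one, this gives $\|W_w\|\le C\delta$.
For large $M$ that bound therefore holds at all times, by induction. It
follows that $\|W_w-\varsigma_w\sum_{i\text{ into }w}r_i\|\le C\delta^2$. As
$\partial_wr_i=\ell_i^{-1}\partial_w\log\ell_i$, the quantity
\[
\Xi_w=\varsigma_w\sum_{i\text{ into }w}\partial_w\log\ell_i-\partial_wW_w
\]
is $O(\delta^2)$. It is zero unless $w$ has an incoming edge, so
$\sum_w\Xi_w^2\le CM\delta^4$.

For an edge $i:v\to w$ we have
$\partial_wr_i+r_i\,\partial_w\log\ell_i=-\partial_v\log\ell_i$. The second
part of $G^v$ thus cancels the contribution of the outgoing edges to
$\varsigma_vS_v$, and we obtain
\begin{equation}\label{three}
\cD_{t-1}G^v=\varsigma_vZ_v+(W_u-W_v)S_v+\partial_vW_u+\Xi_v,
\end{equation}
where
\[
Z_v=\sum_{i:v\to w}r_i\,(S_w-\partial_w\log\ell_i).
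\]

A new edge $t:u\to v$ changes the vector $Z$ as follows. It adds $r_tS_v$ to
$Z_u$, with $S_v$ taken at time $t-1$. For each earlier edge $i$ from a cell
$v'$ into $u$ or $v$, it adds $\pm r_i\eta_t$ to $Z_{v'}$. There are at most
$2k_0$ terms of the second kind, each of size $O(\delta^2)$. By \eqref{mart},
every $Z_v$ is a martingale. Using \eqref{score} and $Mh^d\le1$, we get
\[
\E\sum_vZ_v^2\le CM(h^d\delta^2\cdot M\delta^2+\delta^4)\le CM\delta^4 .
\]
Summing the square of \eqref{three} over the open cells $v\sim u$ now gives
\[
\E\sum_v(\cD_{t-1}G^v)^2\le C(M\delta^4+\delta^2).
\]
The coefficient of $\eta_t$ in \eqref{incr} is
$G^v_u=\varsigma_v\sum_{i:v\to u}r_i$. It is $O(\delta)$, and it is nonzero
for at most $k_0$ cells $v$. Therefore \eqref{mart} yields
\[
\E(\cD_MV^M)^2\le CMh^d\delta^2(M\delta^4+\delta^2)\le C\eps^2,
\]
by \eqref{size} and \eqref{balance}. This is \eqref{goal}.
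\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(2) for $\gamma<1/2$]
Fix $\eps$ so small that the distance in Theorem~\ref{tv} is at most $1/2$ for
large $M$. By Lemma~\ref{sep} and \eqref{sign}, with probability tending to
one, $F-F^0\ge c\rho_n$ under one of $\PP_0,\PP_\pi$ and $F-F^0\le-c\rho_n$
under the other. The event $\{\widehat F\ge F^0\}$ defines a test between the
two laws, and its error probabilities add up to at least $1/2$. Under one of
the laws, therefore, $|\widehat F-F|\ge c\rho_n$ with probability at least
$1/4-o(1)$. Both laws are mixtures of symmetric chains in $\cP$, and
$\rho_n=\eps^nM^{-\gamma}$. The assertion follows.
\end{proof}

\begin{remark}
If only forward calls are allowed, the minimax error for $p_{0,n}(x,y)$ over a
nondegenerate class has order $M^{-s/(d+2s)}$ for every $n$. The usual kernel
estimator attains this. Conversely, add $\eps h^s\chi(a)^2\chi((b-y)/h)$ to
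the last step of the Gaussian walk, with the standard weight. This changes
$p_{0,n}(x,y)$ by an amount of order $h^s$, while a forward call contributes
at most $Ch^{d+2s}$ to the Kullback--Leibler divergence. Now take
$h^{d+2s}=c/M$.
\end{remark}

\section{Application to the FREM algorithm}\label{sec7}

\subsection{The expectation step}
Consider a parametric chain observed at every $n$th step. Suppose that, up to
a term free of the parameter $\theta$,
\[
\log p^\theta(a,b)=\phi(\theta)+\langle S(a,b),\Psi(\theta)\rangle,
\]
where the components of $S$ have polynomially bounded local H\"older norms of
order $s$. The E-step then consists of finitely many quantities $H(g)$, in
which $g$ is a component of $\sum_jS(z_{j-1},z_j)$ and hence admissible.

Let Assumption~\ref{ass} hold with common constants for all $\theta$ in a
compact set $\mathcal K$ and all pairs of consecutive observations. By
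Theorem~\ref{main}, an E-step with $M_m$ fresh calls at the iterate
$\theta_m\in\mathcal K$ has conditional mean square error
$O(M_m^{-2\gamma_*})$. If $\sum_mM_m^{-2\gamma_*}<\infty$, the errors at these
iterates are square summable almost surely, and so tend to zero. This is the
property of the E-step on which the convergence argument of
\cite[Section 5]{BMS}, based on \cite{FM}, relies.

Table~\ref{tab} compares the root-$M$ ranges for $s=2$. For $n\ne3$, its last
row is the largest $d$ with $(1+8/d)(1+4/d)^{n-2}\ge2$. The value $n=10$ is
the spacing of the observations in the numerical example of \cite{BMS}.

\begin{table}[ht]
\begin{tabular}{lcccccc}
\toprule
Steps $n$ & 2 & 3 & 4 & 5 & 10 & 20\\
\midrule
Bound in \cite{BMS} & 4 & 4 & 4 & 4 & 4 & 4\\
All meeting times (Theorem~\ref{simple}) & 8 & 12 & 16 & 20 & 40 & 80\\
Optimal (Theorem~\ref{main}) & 8 & 12 & 20 & 26 & 55 & 113\\
\bottomrule
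\end{tabular}
\medskip
\caption{Largest dimension with error $O(M^{-1/2})$ for $s=2$.}
\label{tab}
\end{table}

\subsection{Some closing words of caution}
Theorem~\ref{main} concerns chains that are accessed by simulation, which is
the access that the forward-reverse estimator uses. If the last one-step
density can be evaluated, averaging $p_n(X_{n-1},y)$ over forward paths
already has root-$M$ accuracy \cite{Pe}, and the lower bound does not apply.

The rates are asymptotic in $M$ for a fixed class. We have not tracked the
constants, and the signed weights can make them grow exponentially with $n$.
The algorithms use the value of $s$ and the constants of the class. Finally,
the theorem counts simulator calls. The estimator of Theorem~\ref{simple} also
has nearly linear arithmetic cost. The anchored algorithm solves convex
quadratic programs with $O(M)$ variables, and we make no such claim for it.

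\end{document}
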